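# Counting Independent Sets in Random Regular Graphs Using the Loop Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z$ be the number of independent sets, weighted by an activity $\lambda$, in a random $d$-regular graph on $n$ nodes, with $d\ge3$ and $\lambda$ fixed. Let $Z_B$ be its Bethe approximation at the homogeneous fixed point of Belief Propagation. We show that a single threshold $\lambda_c(d)>1$ governs the accuracy of $Z_B$.

For $\lambda<\lambda_c$, the error $\ln Z-\ln Z_B$ converges in distribution. An explicit reweighting of the first $D$ orders of the loop series approximates $Z/Z_B$ with expected error $e^{-\Omega(D)}$, for $D$ up to a small multiple of $n$. This gives a deterministic fully polynomial approximation scheme that is correct on almost all $d$-regular graphs. For large $d$ it reaches independent sets of density $(2+o(1))\ln d/d$, twice the reconstruction threshold.

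For $\lambda>\lambda_c$, the Bethe approximation is exponentially too large. Moreover, in the pairing model and for infinitely many $n$, every polynomial of degree at most $cn$ in the adjacency matrix has mean square error at least $c$ as an estimate of $\ln Z$, where $c>0$ is a constant.

# 1 Introduction

Chandrasekaran, Chertkov, Gamarnik, Shah and Shin [9] asked whether the Bethe approximation can count independent sets at degrees where correlation decay fails. They answered this for graphs of girth above $8d\log_2 n$. For random 3-regular graphs they showed, assuming the Shortest Cycle Cover Conjecture, that the error in the logarithm is $O(1)$. They also suggested that the loop series of Chertkov and Chernyak [12] could correct this error systematically.

Their analysis takes the absolute value of every loop weight. Beyond the uniqueness threshold, the cycles alone make the resulting sum diverge. We keep the cancellations, and find the exact range of activities in which the error stays bounded on random regular graphs, apart from its endpoint. Throughout that range the loop series removes the error.

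## 1.1 Prior Work

For worst-case graphs of maximum degree $d$, approximate counting is easy below the uniqueness threshold $\lambda\approx e/d$ [22] and hard above it [21]. On random regular graphs, Glauber dynamics mixes rapidly for $\lambda=O(d^{-1/2})$ [10], and a recent preprint [24] samples independent sets throughout the non-reconstruction regime. For large $d$ that regime ends at density $(1+o(1))\ln d/d$ [7]. This is also the largest density that local algorithms can find [20].

The closest counting results concern models with a symmetry between spins. Bencs, Huang, Lee, Liu and Regts [6] and Chen, Wang and Zhang [11] treat the antiferromagnetic Ising model on random regular graphs up to the Kesten–Stigum bound. The preprint [25] treats Potts antiferromagnets on Erdős–Rényi graphs below condensation. These works proceed through zero-free regions. For symmetric models on Erdős–Rényi graphs, the condensation threshold and the limit law below it were found in [14, 13], where the average degree serves as a continuous monotone parameter. No such parameter is available here.

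We use several known tools: analytic continuation of truncated series [4, 19], the Gaussian representation of random pairings [2], truncated second moments and their comparison with low-degree norms [13, 3], pinning [18, 14], the cavity method [1, 15], the interpolation bound [17], and the stability of low-degree polynomials [16].

## 1.2 Our Results

We first show that $Z_B$ has the correct exponential growth rate exactly when $\lambda\le\lambda_c(d)$, and that $\lambda_c(d)>1$ (Theorem 6). We call $\lambda_c$ the condensation threshold. The main step is a comparison between activities. We raise the density of a planted independent set by inserting occupied nodes, and prove that this strictly increases the advantage of any hidden cluster.

For $\lambda<\lambda_c$ we then prove that

$$\frac{Z}{Z_B}\approx\sum_{|F|\le D}\Pr\big[\mathrm{Bin}(D,1/d)\ge|F|\big]\,w(F),$$

where $w(F)$ is the usual weight of a generalized loop. The expected error is $O(\rho^{-D})$ with $\rho>1$, for all $D\le cn$ (Theorem 9). This yields the approximation scheme and the limit law. Taking $\lambda=1$ gives the $O(1)$ bound of [9] for every degree and without any conjecture. The algorithm does not certify that its input is one of the graphs on which it is correct.

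Finally, for $\lambda>\lambda_c$, estimating $\ln Z$ to small mean square error in the pairing model requires polynomials of degree $\Omega(n)$, for infinitely many $n$ (Theorem 10). This is a lower bound for polynomials, not for all algorithms.

## 1.3 Organization

Section 2 collects definitions and tools. Section 3 establishes the threshold. Section 4 presents and analyzes the algorithm, and Section 5 proves the lower bound. Supporting proofs are in the appendices.

# 2 Background

Throughout, $d\ge3$ is fixed and $m=dn/2$ is an integer. Constants $c,C>0$ may change from line to line. Unless stated otherwise, $o(\cdot)$ refers to $n\to\infty$ with all other parameters fixed. We identify sets with their indicator vectors and write $h$ for the binary entropy in nats.

## 2.1 Bethe Approximation and the Loop Series

For a $d$-regular multigraph $G$, let $Z=\sum_I\lambda^{|I|}$, summed over independent sets. The hard-core measure $\mu_G$ gives $I$ probability $\lambda^{|I|}/Z$. Define $\theta\in(0,1)$, $\alpha$ and $b$ by

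$$\lambda=\frac{\theta}{(1-\theta)^d},\qquad \alpha=\frac{\theta}{1+\theta},\qquad b(\lambda)=\ln(1+\theta)-\frac d2\ln(1-\theta^2).$$

The homogeneous fixed point of Belief Propagation has node marginal $\alpha$, and its Bethe approximation is $Z_B=e^{nb}$. Differentiation gives $\lambda b'(\lambda)=\alpha$.

Let $\pi$ be the product Bernoulli$(\alpha)$ law on $\{0,1\}^n$, with expectation $\mathbb E_\sigma$. Put $\xi(1)=\theta^{-1/2}$ and $\xi(0)=-\theta^{1/2}$, so that $\xi$ has mean zero and variance one. Set

$$W_\sigma(t)=\prod_{uv\in E}\big(1-t\theta\,\xi(\sigma_u)\xi(\sigma_v)\big),\qquad W_\sigma=W_\sigma(1).$$

At $t=1$ an edge with two, one or no occupied ends contributes $0$, $1+\theta$ or $1-\theta^2$. Hence $\pi(\sigma)W_\sigma=\lambda^{|\sigma|}/Z_B$ if $\sigma$ is independent, and it is zero otherwise. So $W:=Z/Z_B$ is the value at $t=1$ of

$$W(t)=\mathbb E_\sigma W_\sigma(t)=\sum_{F\subseteq E}t^{|F|}w(F),\qquad w(F)=(-1)^{|F|}\prod_{v\in V_F}\alpha\big[1+(-1)^{d_F(v)}\theta^{d_F(v)-1}\big].$$

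This is the loop series. We have $|w(F)|\le1$, and $w(F)=0$ if $F$ has a node of degree one. A cycle of length $j$ has weight $(-\theta)^j$.

## 2.2 Random Regular Graphs and the Planted Law

In the *pairing model*, $G$ is a uniform perfect matching of the $dn$ half-edges. It is simple with probability bounded away from zero, and is then a uniform simple $d$-regular graph [23]. Adding an edge changes $\ln Z$ by at most $\ln(1+\lambda)$, so Azuma's inequality gives sub-Gaussian concentration at scale $\sqrt n$. The limit $\phi(\lambda)=\lim n^{-1}\mathbb E\ln Z$ exists for every $\lambda>0$ [5, 15].

Let $\mathbb P_{n,k}$ be uniform on pairs $(G,S)$ in which $S$ is an independent set of size $k$. The *planted law* $\mathbb P^*$ allows all sizes and weights a pair by $\lambda^{|S|}$. Under $\mathbb P^*$, the graph has density $W/\mathbb EW$ relative to the pairing model, and $S$ given $G$ has law $\mu_G$.

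For a node set $U$, let $Z(G\mid S_U)$ be the weight of the independent sets that agree with $S$ on $U$. Let $U_\varepsilon$ contain each node independently with probability $\varepsilon$.

**Lemma 1.** *Let $\Phi=\ln Z(G\mid S_U)$. Parts (a)–(c) hold uniformly for $\varepsilon\in[0,1]$ and $\lambda$ in compact subsets of $(0,\infty)$.*

*(a) $\mathbb EW=\Theta(1)$, and hence $\phi\le b$. Under $\mathbb P^*$, the size $|S|$ satisfies a Gaussian local limit theorem centered at $\alpha n$, with variance $\Theta(n)$.*

*(b) $\Phi$ changes by at most $C$ if we add a node to $U$, or add an edge that keeps $S$ independent. For $U=U_\varepsilon$, we have $|\mathbb E_{n,k+1}\Phi-\mathbb E_{n,k}\Phi|\le C$.*

*(c) Under $\mathbb P^*$ with $U=U_\varepsilon$, each of $|S|$ and $\Phi$ deviates from its mean by $tn$ with probability at most $n^Ce^{-ct^2n}$.*

*(d) If $\phi=b$, then $\mathbb E^*\ln W=o(n)$. If $\phi<b$, then $\mathbb E^*\ln W=\Omega(n)$.*

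The proof is in Appendix A. By (a)–(c), $n^{-1}\mathbb E^*\ln W$ is locally Lipschitz in $\lambda$ up to an $o(1)$ error. So the first statement of (d) is uniform on compact sets, and survives changes of $\lambda$ by $o(1)$.

## 2.3 The Bethe Functional

Let $\nu$ be a law on $[0,\lambda/(1+\lambda)]$, and let $u_1,\dots,u_d$ be independent samples from it. Define

$$Z_{\rm v}=1+\lambda\prod_{i\le d}(1-u_i),\qquad Z_{\rm e}=1-u_1u_2,\qquad \mathcal B(\nu)=\mathbb E\ln Z_{\rm v}-\frac d2\,\mathbb E\ln Z_{\rm e}.$$

Then $\mathcal B(\delta_\theta)=b$. We use the following one-step replica bound.

**Theorem 2** (Lelarge and Oulamara [17]). *For every such $\nu$ and every $y\in(0,1)$,*

$$\phi(\lambda)\le\frac1y\Big(\ln\mathbb EZ_{\rm v}^y-\frac d2\ln\mathbb EZ_{\rm e}^y\Big).$$

The hard constraint is obtained from the soft edge factor $1-z\sigma_u\sigma_v$ by letting $z\uparrow1$. Letting $y\to0$ gives $\phi\le\mathcal B(\nu)$.

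Write $R=u/(1-u)$, $R_*=\theta/(1-\theta)$ and $\Delta(\nu)=\mathbb E_\nu(R-R_*)^2$. Appendix B proves the following.

**Lemma 3.**

*(a) If $\phi=b$, then $(d-1)\theta^2\le1$.*

*(b) If $(d-1)\theta^2\le1$, then for every $\nu$, with constants locally uniform in $\lambda$,*

$$\mathcal B(\nu)-b\ge c\,\Delta(\nu)^2-C\,|\mathbb E_\nu R-R_*|.$$

*(c) If $\phi<b$, then $\min_\nu\mathcal B(\nu)>\phi$.*

## 2.4 Inserting Two Nodes

Let $\mu$ be $\mu_G$ conditioned to agree with $S$ on $U$. For an oriented edge $f$, let $B(f)$ consist of its ends and their neighbors, and let $Y_f$ be the configuration on $B(f)$. For a list $\mathbf e=(e_1,\dots,e_L)$ of distinct oriented edges, let $\mathrm{dep}(\mathbf e)$ be the total variation distance between the $\mu$-law of $(Y_{e_1},\dots,Y_{e_L})$ and the product of its marginals.

Let $U'_T=B(f_1)\cup\dots\cup B(f_N)$, where the $f_i$ are independent uniform oriented edges and $N$ is uniform on $\{0,\dots,T-1\}$.

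**Lemma 4** (pinning). *Fix $G$ and a node set $U_0$. Let $S\sim\mu_G$, let $U=U_0\cup U'_T$, and let $\mathbf e$ be uniform. Then $\mathbb E\,\mathrm{dep}(\mathbf e)\le C_LT^{-1/2}+o(1)$.*

Call $\mathbf e$ *sparse* if it is an induced matching with no end in $S\cap U$. Let $\kappa$ be the law of the $2L$ end spins under the hard-core measure on $G-\mathbf e$, conditioned to agree with $S$ on $U$. Let $u_1,\dots,u_{2L}$ be its marginals, capped at $\lambda/(1+\lambda)$. The cap has no effect when $\mathbf e$ is sparse. Let $\nu$ be the empirical law of the $u_i$.

Form $G^+$ by deleting $e_1,\dots,e_d$ and joining their $2d$ half-edges, in order, to two new nodes. Put

$$X=\ln Z(G^+\mid S_U)-\ln Z(G\mid S_U).$$

**Lemma 5.** *Let $(G,S,U,\mathbf e)$ be random, with $L\ge d$. Suppose that $\mathbf e$ is sparse with probability at least $1-\delta$, that $\mathbb E\,\mathrm{dep}(\mathbf e)\le\delta$, and that any fixed permutation of the $2L$ coordinates changes the law of $\kappa$ by at most $\delta$ in total variation. Then the expected distance of $\kappa$ from the product of its marginals is at most $C_L\delta$, and*

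$$\mathbb EX\ge2\,\mathbb E\mathcal B(\nu)-C/L-C_L\delta.$$

Both lemmas are proved in Appendix C.

# 3 Correctness of $Z_B$: The Condensation Threshold

**Theorem 6.** *For every $d\ge3$ there is $\lambda_c\in(1,\infty)$ such that $\phi=b$ for $\lambda\le\lambda_c$ and $\phi<b$ for $\lambda>\lambda_c$. For $\lambda<\lambda_c$ we have $(d-1)\theta^2<1$. As $d\to\infty$, $\alpha(\lambda_c)=(2+o(1))\ln d/d$.*

The algorithm needs more than the equality $\phi=b$. Call a family $\mathcal C$ of independent sets an *$(\eta,c)$-cluster* if $\mu_G(\mathcal C)\ge e^{-cn}$ and the marginals $p_v$ of $\mu_G(\cdot\mid\mathcal C)$ satisfy $\sum_v|p_v-\alpha|\ge\eta n$.

**Proposition 7.** *Let $\lambda<\lambda_c$ and $\eta>0$. There is $c>0$ such that, for large $n$, the $\mathbb P^*$-probability that $G$ has an $(\eta,c)$-cluster is at most $e^{-cn}$.*

## 3.1 Proof of Theorem 6

Fix $\lambda<\lambda'$ with $(d-1)\theta(\lambda')^2\le1$. Put

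$$n_j=n+2j,\qquad k_j=\lfloor\alpha(\lambda)n\rfloor+2j,\qquad \alpha_j=k_j/n_j,$$

and define $\lambda_j$ by $\alpha(\lambda_j)=\alpha_j$. Let $J=\Theta(n)$ be the last index with $\lambda_J\le\lambda'$. Under the planted law $\mathbb P^*_j$ with parameters $(n_j,\lambda_j)$, let $H_j$ be the entropy of $S_{U_\varepsilon}$ given $G$ and $U_\varepsilon$. Set

$$K_j=\mathbb E^*_j\ln Z(G\mid S_{U_\varepsilon})-n_jb(\lambda_j)=\mathbb E^*_j\ln W-H_j .$$

Both results follow from the next comparison.

**Lemma 8.** *There is $C$, and for every $a>0$ there is $c_a>0$, such that the following holds for all $\varepsilon>0$ that are sufficiently small in terms of $a$. Uniformly in $j\le J$,*

$$K_j-K_0\ge c_a\,\#\big\{i<j:\ H_i\le\varepsilon n_i(h(\alpha_i)-a)\big\}-C\varepsilon j-o(n).$$

Suppose $\phi(\lambda')=b(\lambda')$. By Lemma 3(a), Lemma 8 applies to every $\lambda<\lambda'$. Lemma 1(d) gives $K_J\le o(n)$, and $H_0\le\varepsilon n\ln2$. Hence $\mathbb E^*_0\ln W\le C\varepsilon n+o(n)$ for every small $\varepsilon$. By Lemma 1(d), $\phi(\lambda)=b(\lambda)$.

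Thus the set where $\phi=b$ is an initial interval. It is bounded by Lemma 3(a) and contains its right endpoint $\lambda_c$ by continuity. Since $\theta$ increases strictly with $\lambda$, we have $(d-1)\theta^2<1$ below $\lambda_c$. The estimates of $\lambda_c$ are in Appendix D. $\square$

## 3.2 Proof of Lemma 8

Let $r=\lfloor g\sqrt n\rfloor$, where $g$ is standard normal conditioned on $|g|\le\ln n$. Let $\mathbb Q_j$ be the mixture of the laws $\mathbb P_{n_j,k_j+r}$. It differs from $\mathbb P^*_j$ only in the law of $|S|$.

By Lemma 1(a), the two laws are uniformly contiguous. That is, for each $\delta>0$ there is $\delta'>0$ such that, for large $n$ and all $j$, an event of probability below $\delta'$ under either law has probability below $\delta$ under the other. This remains true with further randomness whose law given $(G,S)$ is the same for both.

Take $U=U_\varepsilon\cup U'_T$, and define $\tilde K_j=\mathbb E_{\mathbb Q_j}\ln Z(G\mid S_U)-n_jb(\lambda_j)$ at activity $\lambda_j$. By Lemma 1, $\tilde K_j=K_j+o(n)$. We bound one increment of $\tilde K$. We will choose $L$, and then $T$, large in terms of $\varepsilon$.

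*Step 1: inserting two occupied nodes.* Call an edge *empty* if it has no end in $S$. Let $\mathbf e$ be a uniform list of $L$ empty oriented edges. Under $\mathbb P_{n_j,k}$ there are exactly $dn_j/2-dk$ empty edges. Hence $G^+$, with its new nodes added to $S$, has law $\mathbb P_{n_j+2,k+2}$ conditioned on those two nodes being occupied. By symmetry this conditioning does not change the mean of $\Phi$.

The sets $U$ for $G$ and $G^+$ can be coupled to agree, with two exceptions. Each new node enters $U_\varepsilon$ with probability $\varepsilon$, and $U'_T$ changes with probability $O(1/n)$. So at activity $\lambda_j$, the mean of $\Phi$ increases by $\mathbb E_{\mathbb Q_j}X+O(\varepsilon)+o(1)$.

*Step 2: the hypotheses of Lemma 5.* The list is sparse with probability $1-o(1)$. Re-pairing its half-edges keeps $S$ independent and preserves the law of $(G,S,\mathbf e)$. It also leaves $U$ unchanged with probability $1-o(1)$. This gives the permutation hypothesis.

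Under $\mathbb P_j^*$, up to $o(1)$ in total variation, we may instead draw $\mathbf e$ uniformly from all edges and condition on its being empty. That event has probability $(1-2\alpha_j)^L+o(1)$. By Lemma 4 and contiguity, Lemma 5 therefore applies under both laws, with $\delta$ as small as we wish once $T$ is large.

*Step 3: the mean of $R$.* Let $A$ consist of one end of $\mathbf e$, or of two ends on different edges. Write $\kappa(A)$ and $\mu(A)$ for the probability that exactly these ends are occupied. Then $\kappa(A)/\kappa(\emptyset)=\mu(A)/\mu(\emptyset)$.

Under $\mathbb P_j^*$, the set $S$ is a sample from $\mu$. So for a uniform list,

$$\mathbb E\Big[\mathbf 1\{\mathbf e\text{ empty}\}\,\frac{\mu(A)}{\mu(\emptyset)}\Big]=\Pr\big[S\text{ occupies exactly the ends in }A,\ A\cap U=\emptyset\big].$$

Divide by the probability that $\mathbf e$ is empty, and use $\alpha/(1-2\alpha)=R_*$. The conditional mean of $\kappa(A)/\kappa(\emptyset)$ is $((1-\varepsilon)R_*)^{|A|}+o(1)$.

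For a product measure this ratio equals $\prod_{i\in A}R_i$. Also $\kappa(\emptyset)\ge(1+\lambda_j)^{-2L}$. Expanding the square gives

$$\mathbb E\big(\mathbb E_\nu R-(1-\varepsilon)R_*\big)^2\le C/L+C_L\delta+o(1).$$

By contiguity, we can choose $L$ and $T$ so that $\mathbb E_{\mathbb Q_j}|\mathbb E_\nu R-R_*|\le C\varepsilon$. Lemmas 5 and 3(b) now give

$$\mathbb E_{\mathbb Q_j}X\ge2b(\lambda_j)+c\,\mathbb E_{\mathbb Q_j}\Delta(\nu)^2-C\varepsilon .$$

*Step 4: raising the activity.* The function $\Phi$ is convex in $\ln\lambda$, and its derivative is the mean size under $\mu$. Under the planted law with parameters $(n_{j+1},\lambda_j)$, that mean is $\alpha_jn_{j+1}+o(n)$ in probability. The same holds under the contiguous law $\mathbb Q_{j+1}$.

Since $\ln(\lambda_{j+1}/\lambda_j)=O(1/n)$ and $\lambda b'=\alpha$, raising the activity increases the mean of $\Phi$ by at least $n_{j+1}(b(\lambda_{j+1})-b(\lambda_j))-o(1)$. Altogether,

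$$\tilde K_{j+1}-\tilde K_j\ge c\,\mathbb E_{\mathbb Q_j}\Delta(\nu)^2-C\varepsilon-o(1).\tag{1}$$

*Step 5: the strict gain.* We show that $H_j>\varepsilon n_j(h(\alpha_j)-a)$ whenever $\varepsilon$ and $\mathbb E_{\mathbb Q_j}\Delta(\nu)^2$ are small enough in terms of $a$. Summing (1) then proves the lemma.

Let $p_v$ be the marginals of $\mu$. Fix a small $\zeta>0$, and call an edge *flat* if both its ends satisfy $|p_v-\alpha_j|\le\zeta$. Under our smallness assumption, $u_1$ and $u_2$ are close to $\theta$ with probability close to one, and $\kappa$ is close to a product. Restoring the edges gives each end of $e_1$ a marginal close to $\theta(1-\theta)/(1-\theta^2)=\alpha_j$. By contiguity, a random empty edge is flat with $\mathbb P^*_j$-probability at least $1-\zeta$.

For a uniform edge $vv'$ it follows that

$$(1-\zeta)(1-2\alpha_j)-o(1)\le\mathbb E\big[\mathbf 1\{\text{flat}\}(1-p_v-p_{v'})\big]\le(1-2\alpha_j+2\zeta)\Pr[\text{flat}].$$

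So a uniform edge is flat with probability $1-O(\zeta)$. For small $\zeta$ this gives $\sum_v\mathbb Eh(p_v)>n_j(h(\alpha_j)-a)$. Finally, the chain rule and the fact that conditioning reduces entropy give $H_j\ge\varepsilon\sum_v\mathbb Eh(p_v)$. $\square$

## 3.3 Proof of Proposition 7

Suppose the claim fails. Then, along a subsequence, $G$ has an $(\eta,o(1))$-cluster $\mathcal C_G$ with probability $e^{-o(n)}$. Condition $G$ on this event and draw $S$ from $\mu_G(\cdot\mid\mathcal C_G)$. The resulting law $\mathbb P'$ has density at most $e^{o(n)}$ relative to $\mathbb P^*$. By Lemma 1(c), the means of $|S|$, $\ln Z$ and $\ln Z(G\mid S_{U_\varepsilon})$ change by $o(n)$.

Restrict $Z(G\mid S_{U_\varepsilon})$ to $\mathcal C_G$ and use subadditivity of entropy. For each fixed $\varepsilon$ we obtain

$$H_0=\mathbb E'\ln\frac{Z}{Z(G\mid S_{U_\varepsilon})}+o(n)\le\varepsilon\,\mathbb E'\sum_vh(p_v)+o(n)\le\varepsilon n\big(h(\alpha)-2\eta^2\big)+o(n).$$

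The last step uses $h''\le-4$ and $\mathbb E'\sum_vp_v=\alpha n+o(n)$.

Apply Lemma 8 with $\lambda'=\lambda_c$ and $a=\eta^2$. Here $K_j=-H_j+o(n)$ by Theorem 6. Dropping the counting term gives $H_j\le H_0+C\varepsilon j+o(n)$. Hence there is $\gamma>0$, independent of $\varepsilon$, such that every index $i\le\gamma n$ is counted.

Using the lemma again at $j=\lfloor\gamma n\rfloor$ gives

$$\varepsilon n\ln2\ge H_0-H_j\ge(c_a-C\varepsilon)\gamma n-o(n).$$

This is false for small $\varepsilon$. $\square$

# 4 Correcting the Bethe Approximation Below $\lambda_c$

## 4.1 Algorithm Description

- Given $G$ and an integer $D$, compute $a_j=\sum_{|F|=j}w(F)$ for $j\le D$.
- Form the Euler sum $W_D=\sum_{j\le D}\Pr[\mathrm{Bin}(D,1/d)\ge j]\,a_j$.
- Output $Z_BW_D$.

The first step takes $ne^{O(D)}$ arithmetic operations, by the method of [19]. For an edge set $A$, define the formal series

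$$\varphi_A(t)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\ln\sum_{F\subseteq A'}t^{|F|}w(F).$$

Möbius inversion gives $\ln W(t)=\sum_A\varphi_A(t)$. Since $w$ is multiplicative over components, $\varphi_A=0$ unless $A$ is connected. Giving each edge its own variable shows that $\varphi_A=O(t^{|A|})$. So it suffices to enumerate the $ne^{O(D)}$ connected sets with at most $D$ edges.

## 4.2 Properties of the Algorithm

**Theorem 9.** *Fix $d\ge3$ and $\lambda<\lambda_c(d)$. Let $G$ be drawn from the pairing model, or uniformly from the simple $d$-regular graphs.*

*(a) There are $c,C>0$ and $\rho>1$ such that, for all large $n$ and all $D\le cn$,*

$$\mathbb E\,|Z/Z_B-W_D|\le C\rho^{-D}.$$

*(b) Let $X_j$ be independent Poisson variables with means $\omega_j=(d-1)^j/(2j)$, except that $X_1=X_2=0$ for simple graphs. Then $Z/Z_B$ converges in distribution to the almost surely positive and finite variable*

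$$\big(1+(d-1)\theta\big)^{-1/2}\prod_{j\ge1}\big(1+(-\theta)^j\big)^{X_j}e^{-\omega_j(-\theta)^j}.$$

*(c) For rational $\lambda$ there is a deterministic algorithm, running in time $(n/\varepsilon)^{O(1)}$, with the following property. With probability $1-o(1)$ over $G$, its output lies within a factor $1\pm\varepsilon$ of $Z$ for every accuracy $\varepsilon\in(0,1)$.*

## 4.3 Proof of Theorem 9(a)

It suffices to treat the pairing model.

*Euler summation.* For a power series $f$, let $\mathcal E_Df=\sum_{j\le D}\Pr[\mathrm{Bin}(D,1/d)\ge j]\,[t^j]f$. Put $\tau(z)=z/(d-(d-1)z)$. Then $\tau^j$ is the generating function of the time of the $j$th success in Bernoulli$(1/d)$ trials. Hence $\mathcal E_Df$ is the sum of the Taylor coefficients of $f\circ\tau$ through order $D$.

By Theorem 6 we can choose $\rho\in(1,d/(d-1))$ with $(d-1)\theta^2\tau(\rho)^2<1$. On the disc $\mathbb D=\tau(\{|z|\le\rho\})$ we have

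$$(d-1)\theta\,\mathrm{Re}(-t)\le\theta<1,\qquad (d-1)\theta^2|t|^2<1.\tag{2}$$

If $f$ is analytic near $\mathbb D$, Cauchy's estimate gives $|f(1)-\mathcal E_Df|\le C\rho^{-D}\sup_{\mathbb D}|f|$.

*An integral for the second moment.* For $x\in\mathbb R^3$, write $\xi_v=\xi(\sigma_v)$, $\xi'_v=\xi(\sigma'_v)$ and

$$\ell_v(x)=1+\mathrm i\sqrt{\theta t}\,\xi_vx_1+\mathrm i\sqrt{\theta t'}\,\xi'_vx_2+\theta\sqrt t\sqrt{t'}\,\xi_v\xi'_vx_3 .$$

The factor of an edge $uv$ in $W_\sigma(t)W_{\sigma'}(t')$ is the bilinear dot product of the coefficient vectors of $\ell_u$ and $\ell_v$. Wick's formula therefore expresses the sum over pairings as a Gaussian integral on $\mathbb R^4$ of a homogeneous polynomial of degree $2m$. Write the Gaussian vector as $g_0(1,x)$ and integrate out $g_0$. This gives

$$\mathbb E_G\,W_\sigma(t)W_{\sigma'}(t')=C_n\int_{\mathbb R^3}\prod_v\ell_v(x)^d\,\frac{dx}{(1+|x|^2)^{m+2}}.\tag{3}$$

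Setting $t=t'=0$ shows that $C_n=O(n^{3/2})$.

Split (3) as $I^{\rm in}+I^{\rm out}$ according to whether $|x|\le r$, for a small constant $r$. By symmetry in each coordinate, both parts are polynomials in $t$ and $t'$. Let $M(t,t')=\mathbb E_{\sigma,\sigma'}I^{\rm in}$. Since $1,\xi,\xi',\xi\xi'$ are orthonormal,

$$\mathbb E_{\sigma,\sigma'}\ell_v^d=1+\tbinom d2\big(-\theta tx_1^2-\theta t'x_2^2+\theta^2tt'x_3^2\big)+O(|x|^3).$$

By (2), the integrand defining $M$ has modulus at most $e^{-cn|x|^2}$ when $r$ is small. Thus

$$|M|\le C\quad\text{on }\mathbb D^2.\tag{4}$$

*Negligible terms.* Call $(\sigma,\sigma')$ *typical* if its four joint spin frequencies are within $\eta$ of their means. Call $\sigma$ *balanced* if $\big||\sigma|/n-\alpha\big|\le2\eta$. For small constants $\eta,\varrho>0$, consider three cases:

1. $t=t'=1$, and $(\sigma,\sigma')$ is typical.
2. $t=1$, $|t'|\le\varrho$, and $\sigma$ is balanced.
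3. $|t|,|t'|\le\varrho$.

In each case $|I^{\rm out}|\le e^{-cn}$. Indeed, for $\eta$ and $\varrho$ small in terms of $r$, orthonormality and continuity give, for all $|x|>r$,

$$\frac1n\sum_v|\ell_v(x)|^2\le1+\theta|x|^2+O(\eta+\sqrt\varrho)(1+|x|^2)\le(1-c)(1+|x|^2).$$

The arithmetic–geometric mean inequality finishes this bound.

For the values of $t,t'$ in cases 1 and 2, we also have

$$\mathbb E_{\sigma,\sigma'}\big[\mathbf 1\{\text{not typical}\}\,|I^{\rm in}|\big]\le e^{-cn}.\tag{5}$$

To see this, write $\ell_v=1+A+\mathrm iB$ with $A,B$ real. Then

$$\mathbb E|\ell_v|^d=1+\tfrac d2\big((d-1)\mathbb EA^2+\mathbb EB^2\big)+O(|x|^3)\le1+\big(\tfrac d2-c\big)|x|^2,$$

provided $\varrho\le1/(2d)$ and $r$ is small.

For an atypical pair, one of eight signed, centered indicators $\chi$ satisfies $\sum_v\chi(\sigma_v,\sigma'_v)>\eta n$. Bound the indicator of this event by $\exp(\zeta\sum_v\chi-\zeta\eta n)$. The expected integrand is then at most

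$$\exp\big(n(-c|x|^2+C\zeta|x|+C\zeta^2-\zeta\eta)\big).$$

Taking $\zeta>0$ small proves (5).

*Truncation.* Call $(G,\sigma)$ *good* if $\big||\sigma|/n-\alpha\big|\le\eta/2$ and

$$\mathbb E_{\sigma'}\big[\mathbf 1\{(\sigma,\sigma')\text{ not typical}\}\,W_{\sigma'}\big]\le e^{-c_1n}.$$

When $\sigma$ has such a density, the atypical $\sigma'$ lie in eight families, one for each signed deviation. Every mixture within one family has marginals with $\sum_v|p_v-\alpha|\ge\eta n/2$. By Proposition 7, these families have exponentially small $\mu_G$-measure, outside an event of exponentially small planted probability.

By Lemma 1(c,d), for each $\delta>0$ the event $W>e^{\delta n}$ also has exponentially small planted probability. So for small $c_1$, the variable $W'=\mathbb E_\sigma[\mathbf 1\{\text{good}\}W_\sigma]$ satisfies

$$0\le W'\le W,\qquad \mathbb E(W-W')\le e^{-cn}.\tag{6}$$

*Conclusion.* Let $D\le c_2n$, with $c_2$ small. Then $|W_D|\le\sum_{j\le D}\binom mj$ and the Cauchy factor $(D+1)^2\varrho^{-2D}$ both grow too slowly to offset the errors $e^{-cn}$ above. Case 1 with (5), case 2 with (5) and (6), and case 3 respectively give

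$$\begin{aligned}\mathbb EW'^2&\le M(1,1)+e^{-cn},\\ \mathbb EW'W_D&=\mathcal E_DM(1,\cdot)+O(e^{-cn}),\\ \mathbb EW_D^2&=(\mathcal E_D\otimes\mathcal E_D)M+O(e^{-cn}).\end{aligned}$$

Since $M$ is symmetric, (4) and Cauchy's estimate yield

$$\mathbb E(W'-W_D)^2\le\sum_{i,j>D}[z^iz'^j]\,M(\tau(z),\tau(z'))+O(e^{-cn})\le C\rho^{-2D}+O(e^{-cn}).$$

Combining this with (6), and decreasing $c_2$ if needed, proves (a). $\square$

## 4.4 Proof of Theorem 9(b,c)

Fix $D$. The counts of cycles of length at most $D$ converge jointly to the $X_j$. With high probability, no connected subgraph with at most $2D$ edges contains two cycles [23]. So $W_D$ converges in distribution to $\mathcal E_Df$, where as formal series

$$f(t)=\prod_j\big(1+(-\theta t)^j\big)^{X_j}=\big(1+(d-1)\theta t\big)^{-1/2}\prod_j\big(1+(-\theta t)^j\big)^{X_j}e^{-\omega_j(-\theta t)^j}.$$

By Chebyshev's inequality and Borel–Cantelli, almost surely $|X_j-\omega_j|\le j\sqrt{\omega_j}$ for large $j$. By (2), the right side is then analytic near $\mathbb D$ and positive at $1$. Hence $\mathcal E_Df\to f(1)$ almost surely. Together with (a), this proves (b).

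By (a), (b) and Markov's inequality, with high probability $W\ge1/n$ and $|W-W_D|\le n^2\rho^{-D}$ for all $D\le cn$. So some $D=O(\ln(n/\varepsilon))$ gives relative error $\varepsilon/2$, and polynomially many digits of $\theta$ suffice for the computation. If this $D$ exceeds $cn$, exhaustive enumeration already takes time $(n/\varepsilon)^{O(1)}$. This proves (c). $\square$

# 5 Beyond $\lambda_c$: Low-Degree Corrections Fail

**Theorem 10.** *Fix $d\ge3$ and $\lambda>\lambda_c(d)$, and draw $G$ from the pairing model. There is $c>0$ such that $Z\le e^{-cn}Z_B$ with high probability. Moreover, for infinitely many $n$, every polynomial $P$ of degree at most $cn$ in the adjacency matrix satisfies*

$$\mathbb E\big(P(G)-\ln Z\big)^2\ge c.$$

## 5.1 Proof of Theorem 10

The first claim follows from Theorem 6 and concentration. If the second fails for every $c$, there are polynomials $P=P_n$ of degree $D=o(n)$ with mean square error $o(1)$, for all large $n$. We show that this forces $\phi\ge\min\mathcal B$, contradicting Lemma 3(c).

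*Step 1: switchings act additively.* Let $a,a'$ be independent uniform transpositions of half-edges, and put $\partial_aQ(G)=Q(G)-Q(aG)$. Let $\mathcal V_D$ be the span of the indicators that the pairing contains $D$ specified pairs. This space contains $P$ and is invariant under each $\partial_a$. It is an equivariant image of the space of functions on ordered $2D$-tuples of half-edges.

A transposition moves a given tuple with probability at most $2D/m$. So all eigenvalues of the self-adjoint operator $\mathbb E_a\partial_a$ on $\mathcal V_D$ are at most $4D/m$. For $Q\in\mathcal V_D$ this gives

$$\mathbb E_a\|\partial_aQ\|_2^2=2\langle Q,\mathbb E_a\partial_aQ\rangle\le\frac{8D}m\|Q\|_2^2.$$

Take $Q=\partial_{a'}P$. Its norm is bounded, because $\partial_{a'}\ln Z$ is bounded. We conclude that

$$\mathbb E(\partial_a\partial_{a'}\ln Z)^2\to0.\tag{7}$$

*Step 2: a switching does not affect distant spins.* With high probability, the four edges involved in $a$ and $a'$ form an induced matching. Identity (8) in Appendix C then gives bounded local functions $A_a$ and $A_{a'}$ with

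$$\frac{Z(aG)}{Z(G)}=\mathbb E_{\mu_G}A_a,\qquad \frac{Z(aa'G)}{Z(G)}=\mathbb E_{\mu_G}[A_aA_{a'}].$$

By (7), $\mathrm{Cov}_{\mu_G}(A_a,A_{a'})\to0$ in probability.

Let $B$ be an indicator that is independent of $a$ given $G$. For independent transpositions $a_1,\dots,a_k$, Cauchy–Schwarz gives

$$\Big(\sum_i|\mathrm{Cov}(A_{a_i},B)|\Big)^2\le\sum_{i,j}|\mathrm{Cov}(A_{a_i},A_{a_j})|.$$

The right side has mean at most $Ck+o(1)$. Since $k$ is arbitrary, $\mathbb E|\mathrm{Cov}(A_a,B)|\to0$.

Apply this to the boundedly many spin patterns on $U=U'_T$. With high probability $U$ is far from the switched edges, and then $\mathbb E_{\mu_{aG}}B=\mathbb E_{\mu_G}[A_aB]/\mathbb E_{\mu_G}A_a$. So the laws of the spins on $U$ under $\mu_G$ and $\mu_{aG}$ are at expected total variation distance $o(1)$.

*Step 3: inserting nodes.* Let $S\sim\mu_G$ and $U=U'_T$, and let $\mathbf e$ be uniform. Re-pairing the half-edges of $\mathbf e$ preserves the law of $(G,\mathbf e)$. By Step 2, applied to one transposition at a time, it changes the law of $S_U$ by $o(1)$. Together with Lemma 4, this verifies the hypotheses of Lemma 5.

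Jensen's inequality over $S_U$ now gives

$$\mathbb E\ln\frac{Z(G^+)}{Z(G)}\ge\mathbb EX\ge2\min\mathcal B-C/L-C_LT^{-1/2}-o(1).$$

The graph $G^+$ is a pairing on $n+2$ nodes, conditioned to have no edge within the two new nodes. This event has probability $1-O(1/n)$. By sub-Gaussian concentration, the conditioning changes $\mathbb E\ln Z$ by $o(1)$.

Let $n$, then $T$, then $L$ tend to infinity. We obtain

$$\liminf_n\big(\mathbb E\ln Z_{n+2}-\mathbb E\ln Z_n\big)\ge2\min\mathcal B.$$

Hence $\phi\ge\min\mathcal B$, which is the required contradiction. $\square$

# A Proof of Lemma 1

(a) The number of pairs $(G,S)$ with $|S|=k$ is

$$\binom nk\frac{(d(n-k))!}{(d(n-2k))!}\,(d(n-2k)-1)!!.$$

Multiply by $\lambda^k/(dn-1)!!$. With $x=k/n$, the exponential rate is

$$x\ln\lambda-x\ln x+(d-1)(1-x)\ln(1-x)-\tfrac d2(1-2x)\ln(1-2x).$$

Its second derivative is at most $-2$, and its maximum is $b$, attained at $x=\alpha$. Stirling's formula gives (a) and the tail bound for $|S|$ in (c).

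(b) Condition on agreement with $S$ on $U$. A node outside $S$ is vacant with probability at least $1/(1+\lambda)$. A node of $S$ is occupied with probability at least $\lambda/(1+\lambda)^{d+1}$. An edge that keeps $S$ independent has an end outside $S$. These facts prove the first claim.

Given $S$, generate $G$ by ordering the half-edges outside $S$ uniformly. Pair the first $d(n-2k)$ consecutively, and match the rest to $S$. To add a node to $S$, move its half-edges to fixed positions among the first $d(n-2k)$ by at most $d$ transpositions. Delete them from the list and reassign $O(d)$ further positions. This couples $\mathbb P_{n,k}$ and $\mathbb P_{n,k+1}$ with $O(d)$ differing edges, which proves the second claim.

(c) Given $S$, apply Azuma's inequality to the ordering and to $U_\varepsilon$. Then use the tail bound for $|S|$ and part (b).

(d) Suppose $\phi=b$. For each $\delta>0$, the event $|\ln W|\le\delta n$ has probability $1-o(1)$, so its planted probability is at least $ce^{-\delta n}$. Part (c) gives $|\mathbb E^*\ln W|\le C\sqrt\delta\,n$ for small $\delta$ and large $n$.

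Suppose $\phi<b$. Then $\Pr[W>e^{-cn}]\le e^{-cn}$ for some $c>0$. Hence $\mathbb P^*[W\le e^{cn/2}]\le Ce^{-cn/2}$. Since $\ln W\ge-Cn$ always, $\mathbb E^*\ln W=\Omega(n)$. $\square$

# B Proof of Lemma 3

Define $u'$ by $u'/(1-u')=\lambda\prod_{i=2}^d(1-u_i)$, and let $\mathcal T\nu$ be its law. Then

$$\ln Z_{\rm v}=\ln(1-u_1u')-\ln(1-u').$$

So the derivative of $\mathcal B$ at $\nu$, in a direction $\vartheta$ of total mass zero, is

$$d\iint\ln(1-uu')\,\vartheta(du)\,(\mathcal T\nu-\nu)(du').$$

The only point mass fixed by $\mathcal T$ is $\delta_\theta$.

(a) Put $x=(u-\theta)/(1-\theta u)$. Up to factors that depend on one variable only, $1-u_1u_2$ equals $1-x_1x_2$. Similarly, $Z_{\rm v}$ with $u_3=\dots=u_d=\theta$ equals $1+\theta x_1x_2$.

Perturb $\delta_\theta$ by moving mass $s$ equally to the two points $x=\pm\eta$. The first variation vanishes, and $\mathcal B$ changes by

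$$\frac{ds^2}4\big[(d-1)\ln(1-\theta^2\eta^4)-\ln(1-\eta^4)\big]+O(s^3).$$

If $(d-1)\theta^2>1$, this is negative for small $\eta$ and then small $s$. Theorem 2 then gives $\phi<b$.

(b) In the variables $R_i$,

$$\mathcal B=\mathbb E\ln\Big(\lambda+\prod_i(1+R_i)\Big)-\frac d2\,\mathbb E\ln(1+R_1+R_2).$$

If $\mathbb ER<R_*/2$, the claim holds for large $C$. Otherwise, rescaling $R$ to have mean $R_*$ changes $\mathcal B$ and $\Delta^2$ by $O(|\mathbb ER-R_*|)$. So assume $\mathbb ER=R_*$.

Put $\beta=1-\alpha$, $B_i=(1+R_i)/(1+R_*)\ge1-\theta$, and $x_i=\beta(B_i-1)\ge-\alpha$. Then $\mathbb Ex=0$ and

$$\mathcal B-b=\mathbb E\ln\Big(\alpha+\beta\prod_iB_i\Big)-\frac d2\,\mathbb E\ln(1+x_1+x_2).$$

From $1+x_1+x_2=(1+x_1)(1+x_2)-x_1x_2$ we get

$$\mathbb E\ln(1+x_1+x_2)\le2\,\mathbb E\ln(1+x)-\Big(\mathbb E\frac{x^2}{1+x}\Big)^2 .$$

The last square is at least $c\Delta^2$. It remains to show that $\mathbb E\ln(\alpha+\beta\prod_iB_i)\ge d\,\mathbb E\ln(1+x)$.

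Insert the factors one at a time. Let $\Pi$ be the current product, and put $s=\Pi/(\alpha+\beta\Pi)<1/\beta$. The next factor adds $\ln(1+sx)$. With $k(z)=z-\ln(1+z)$, monotonicity in $x$ gives

$$k(sx)-k(x)=\frac{x^2}{1+x}\int_1^s\frac{v(1+x)}{1+vx}\,dv\le\frac{x^2}{1+x}\int_1^s\frac{\beta v}{1-\alpha v}\,dv.$$

Since $\Pi$ has mean one and is independent of $x$, it suffices to bound the last integral by $\alpha(\Pi-1)=\alpha(s-1)/(1-\beta s)$.

For $s\ge1$, integrate $\beta v/(1-\alpha v)\le\alpha^2/(1-\beta v)^2$. This holds on $[1,1/\beta)$, because both $v$ and $\beta/(1-\alpha v)$ are at most $\alpha/(1-\beta v)$ there.

For $s<1$, use $\int v/(1-\alpha v)\ge(\int v)^2/\int v(1-\alpha v)$ on $[s,1]$. After factors $1-s$ are removed, the desired bound follows from

$$(3-9\alpha+4\alpha^2)+(6-15\alpha+5\alpha^2)s+3\beta^2s^2\ge0.$$

For $d\ge4$ we have $\alpha<0.4$, and all coefficients are positive. For $d=3$ we have $\alpha<0.415$ and $s\ge\Pi\ge(1-\theta)^2>0.085$. The left side then exceeds $-0.047+0.63\cdot0.085>0$.

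(c) Suppose $\mathcal B(\nu)=\phi$. By Theorem 2, $\nu$ minimizes $\mathcal B$. The derivative in the direction $\mathcal T\nu-\nu$ is

$$-d\sum_{j\ge1}\frac1j\Big(\int u^j\,d(\mathcal T\nu-\nu)\Big)^2,$$

so $\mathcal T\nu=\nu$.

Let $\ln Z_{\rm v}=\sum_{A\subseteq[d]}f_A$ be the Hoeffding decomposition. Let $v_1$ and $v_2$ be the variances of the one-variable and two-variable components of $\ln Z_{\rm e}$. The identity at the start of this appendix, with $u'\sim\nu$, gives

$$\|f_{\{1\}}\|_2^2=v_1,\qquad \sum_{A\ni1}\|f_A\|_2^2=v_1+v_2.$$

Summing over coordinates,

$$\operatorname{Var}\ln Z_{\rm v}-\frac d2\operatorname{Var}\ln Z_{\rm e}=-\sum_{|A|\ge3}\Big(\frac{|A|}2-1\Big)\|f_A\|_2^2 .$$

The left side is twice the derivative at $y=0$ of the bound in Theorem 2. Since that bound equals $\phi$ at $y=0$, this derivative is nonnegative. So $f_A=0$ whenever $|A|\ge3$, and all third mixed differences of $\ln Z_{\rm v}$ vanish on the support of $\nu^{\otimes d}$.

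Suppose $\nu$ is not a point mass. Its support is then infinite, since $\mathcal T$ turns $N\ge2$ support points into at least $2N-1$. Take a second difference of $s\mapsto\ln(1+\lambda e^s)$, with step equal to the gap between two values of $\ln(1-u)$ on the support. It is constant on an infinite bounded set, and hence constant by analyticity. But it is positive and tends to zero at infinity, a contradiction.

Thus $\nu=\delta_\theta$ and $\phi=b$. The minimum of $\mathcal B$ is attained by compactness, so (c) follows. $\square$

# C Proofs of Lemmas 4 and 5

*Lemma 4.* Let $\mathsf H_j$ be the entropy of $Y_{f_{j+1}}$ given $S_{U_0}$, the edges $f_i$, and $Y_{f_1},\dots,Y_{f_j}$. This sequence is nonincreasing and lies in $[0,2d\ln2]$. Given $N$, the expected relative entropy between the joint law of $L$ fresh variables and the product of its marginals is $\sum_{i<L}(\mathsf H_N-\mathsf H_{N+i})$. Its average over $N$ is $O(L^2/T)$, by telescoping. Now apply Pinsker's inequality. Requiring the edges to be distinct costs $o(1)$. $\square$

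*Lemma 5.* For $e=(v,v')$ and a pattern $s\ne11$, let $q_{e,s}$ indicate that $(\sigma_v,\sigma_{v'})=s$. Let $q_{e,11}$ be $\lambda$ times the indicator that $v'\notin U$ and that $v$ is the unique occupied neighbor of $v'$. All these are functions of $Y_e$.

Suppose $\mathbf e$ is sparse. Consider the independent sets of $G-\mathbf e$ that agree with $S$ on $U$ and have patterns $s_1,\dots,s_L$. Vacating $v'$ on each edge with pattern $11$ shows that their total weight is

$$Z(G\mid S_U)\;\mathbb E_\mu\prod_{i\le L}q_{e_i,s_i}.\tag{8}$$

Hence $\kappa$ is within $C_L\,\mathrm{dep}(\mathbf e)$ of a product over the pairs $(1,2),(3,4),\dots$.

By the permutation hypothesis, it is also at expected distance at most $C_L\delta$ from a product over $(2,3),\dots,(2L,1)$. The second factorization separates the two ends of every pair in the first. This proves the product claim.

Both partition functions in $X$, divided by that of $G-\mathbf e$, are $\kappa$-expectations of bounded functions. Both are at least $\kappa(\emptyset)\ge(1+\lambda)^{-2L}$. Also $X$ is always bounded, by Lemma 1(b). Up to expected error $C_L\delta$, therefore, $X$ equals

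$$\ln Z_{\rm v}(u_1,\dots,u_d)+\ln Z_{\rm v}(u_{d+1},\dots,u_{2d})-\sum_{i\le d}\ln(1-u_{2i-1}u_{2i}).$$

Average over permutations of the $2L$ coordinates. Replacing sampling without replacement by sampling with replacement costs $O(1/L)$ and gives $2\,\mathbb E\mathcal B(\nu)$. $\square$

# D Estimates of $\lambda_c$

We show that $\phi=b$ whenever

$$\theta\le\tfrac12\qquad\text{and}\qquad d\theta\le2\Big(\frac{\ln(1/\theta)}{1-\theta}-1\Big).\tag{9}$$

Restrict $W$ to sets of size $\lfloor\alpha n\rfloor$. The restricted sum has mean $e^{o(n)}$.

Up to $o(1)$, a pair of such sets has empirical law with density $1+q\xi\xi'$ relative to the product law, for some $|q|\le1$. The $\pi^{\otimes2}$-probability of this overlap is $e^{-nI(q)+o(n)}$, where $I$ is the relative entropy. Put $s^2=(\mathbb E\xi^3)^2=(1-\theta)^2/\theta\le1/\theta-1$. Cauchy–Schwarz gives

$$I''(q)=\mathbb E\frac{(\xi\xi')^2}{1+q\xi\xi'}\ge\frac1{1+qs^2}.$$

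Since $I(0)=I'(0)=0$, it follows that

$$I(q)\ge q^2\int_0^1\frac{(1-t)\,dt}{1+t(1/\theta-1)}=q^2\,\frac{\theta\big(\ln(1/\theta)-1+\theta\big)}{(1-\theta)^2}.$$

At $t=t'=1$, the quadratic form $n^{-1}\sum_v|\ell_v(x)|^2$ in $(1,x)$ has, up to $o(1)$, the blocks

$$\begin{pmatrix}1&\theta q\\ \theta q&\theta^2(1+s^2q)\end{pmatrix},\qquad \theta\begin{pmatrix}1&q\\ q&1\end{pmatrix}.$$

We have $\theta^2(1+s^2)\le\theta\le\frac12$, so its largest eigenvalue is at most $1+\theta^2q^2/(1-\theta)$. By (3) and the arithmetic–geometric mean inequality,

$$\mathbb E_GW_\sigma W_{\sigma'}\le\exp\Big(\frac{dn\theta^2q^2}{2(1-\theta)}+o(n)\Big).$$

Under (9), the restricted sum therefore has second moment $e^{o(n)}$. The Paley–Zygmund inequality and concentration of $\ln Z$ give $\phi=b$.

At $\lambda=1$ we have $\theta=(1-\theta)^d$, so $\theta<\frac12$ and $d\theta\le\ln(1/\theta)$. Since $\ln(1/\theta)>2(1-\theta)/(1+\theta)$, condition (9) holds strictly. Hence $\lambda_c>1$.

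For large $d$, condition (9) holds at $\theta=(2-o(1))\ln d/d$. Conversely, for $\lambda<\lambda_c$, convexity shows that the mean density under $\mu_G$ tends to $\lambda\phi'(\lambda)=\alpha$. This cannot exceed the independence ratio, which is at most $(2+o(1))\ln d/d$ [8]. This completes the proof of Theorem 6. $\square$
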